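# When Do Population-Aware Equilibria Exist in Mean-field Games with Common Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mean-field game with common noise, a population-aware policy chooses actions from the agent's state and the current population distribution. Recent work on imitation and reinforcement learning assumes that this class contains a Nash equilibrium. We show that it need not contain even an approximate one. In a smooth game with four states, driven by a fair coin, every population-aware policy has exploitability at least $1/256$.

We then determine the size of the obstruction. Let $\alpha$ be the largest atom of the law of the next population. Every game has population-aware policies with exploitability $O(\alpha)$, up to an arbitrarily small error, and the order $\alpha$ is optimal. No monotonicity, uniqueness or density assumption is needed. A public die with $K$ faces therefore brings the exploitability of any game down to order $1/K$, which is again optimal.

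For analytic dynamics and discrete noise, approximate equilibria always exist, because the population can record its history in small perturbations of itself. Behavioral cloning can miss these equilibria even with unlimited data.

## 1. Introduction

Mean Field Games (MFGs) describe many identical agents who interact through their distribution (Lasry and Lions, 2007; Huang et al., 2006). Under **common noise** this distribution is random, and an equilibrium policy must react to the shocks. The history of shocks grows with the horizon, so it is usual to replace it by the current population. This gives the population-aware, or master, policies of the learning literature, and underlies the recursive equilibria of macroeconomics (Krusell and Smith, 1998).

The replacement looks harmless. When shocks are independent and everyone else is population-aware, an agent has a population-aware best response. It does not follow that the best-response map has a fixed point in this class. We study whether it has one, exactly or approximately.

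**Related Work:** Lambrecht and Laurière (2026) extend the imitation bounds of Ramponi et al. (2023) to common noise. Their theory takes a population-aware equilibrium as given. Their main algorithm approximates one by fitting a single network to the output of fictitious play. Perrin et al. (2022) prove that a master policy exists, without common noise, if the equilibrium flow from every initial distribution is unique. Wu et al. (2025) train such policies under common noise, and Höfer et al. (2025) relate Markov perfect equilibria to a discrete master equation. General existence theorems with aggregate shocks let agents use more than the population: past shocks or continuation values (Bergin and Bernhardt, 1992, 1995; Miao, 2006), or extra randomness (Carmona et al., 2016).

Several ideas below come from economics.

- Kreps (1977) and Kubler and Schmedders (2002) show that *exact* equilibria can fail when different histories produce the same aggregate.
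- Separating histories by a generic perturbation goes back to Radner (1979). Kubler and Polemarchakis (2004) and Citanna and Siconolfi (2010) apply it to Markov equilibria, and Theorem 3.4 adapts it.
- Public randomization restores existence in Harris et al. (1995). The Markov existence theorems of Nowak and Raghavan (1992), Duggan (2012) and He and Sun (2017) also use extra noise, but require transitions that are continuous in total variation.
- Confining the error to a few atoms is in the spirit of the Shapley–Folkman lemma (Starr, 1969).

We know of no earlier MFG that excludes approximate population-aware equilibria, and of no earlier bound in terms of atoms.

**Challenges:** The next population depends continuously on the current strategy, but the equilibrium selected afterwards may jump. Backward induction then has no fixed point. The laws of the next population under nearby strategies can be mutually singular, so averaging over the noise need not remove the jumps. A counterexample faces the opposite difficulty, since an arbitrarily small deviation can carry an arbitrarily long message.

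**Contributions:**

1. **Non-existence.** We give a smooth game with no approximate population-aware equilibrium, even if agents remember the whole history of the population.
2. **A matching existence theorem.** In the worst case, the least exploitability is linear in the largest atom of the population's transition law.
3. **Consequences for imitation.** Analytic dynamics with discrete noise always admit approximate equilibria. These may require steep policies, which cloning does not recover.

Section 2 sets up the problem, and Section 3 states the results. Section 4 presents the environment behind the lower bounds. Section 5 concludes, and Appendix A contains the proofs.

## 2. Problem Setting

### 2.1 Mean Field Dynamics and Nash Equilibria

**Notation.** We write $\Delta_{\mathcal S}$ for the probability vectors on a finite set $\mathcal S$, with the $\ell_1$ distance. A **strategy** is an element $\sigma$ of $\Sigma=(\Delta_{\mathcal A})^{\mathcal X}$. We put $(\rho\otimes\sigma)(x,a)=\rho(x)\sigma(a|x)$.

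**Main components.** A game $\mathcal M=(\mathcal X,\mathcal A,\mathcal E^0,\nu^0,P,r,H,\rho_0)$ has finite state and action sets, a horizon $H\ge2$ and an initial distribution $\rho_0$. The shocks $\varepsilon^0_1,\varepsilon^0_2,\dots$ are independent, with law $\nu^0$ on a Polish space $\mathcal E^0$. At time $n\in\{0,\dots,H-1\}$, an agent receives $r_n(x,a,\rho)$ and moves according to $P_n(\cdot|x,a,\rho,\varepsilon^0_{n+1})$. The dependence on $n$ can be removed by adding a clock to the state.

A **population-aware policy** is a sequence of measurable maps $\pi_n:\Delta_{\mathcal X}\to\Sigma$. It is **$L$-Lipschitz** if
$$\|\pi_n(\cdot|x,\rho)-\pi_n(\cdot|x,\rho')\|_1\le L\|\rho-\rho'\|_1\quad\text{for all }n,x,\rho,\rho'.$$
A **shock-aware policy** chooses its strategy at time $n$ as a measurable function of $\varepsilon^0_1,\dots,\varepsilon^0_n$.

**Distribution evolution.** For $\mu\in\Delta_{\mathcal X\times\mathcal A}$ with state marginal $\rho$, let
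$$\Phi_n(\mu,e)=\sum_{x,a}\mu(x,a)\,P_n(\cdot|x,a,\rho,e).$$
When everyone uses $\pi$, we have $\mu^\pi_n=\rho^\pi_n\otimes\pi_n$ and $\rho^\pi_{n+1}=\Phi_n(\mu^\pi_n,\varepsilon^0_{n+1})$.

**Best response and Nash equilibrium.** Let $V(\pi',\pi)$ be the expected total reward of one agent who uses $\pi'$ while the population uses $\pi$. The **exploitability** is
$$\mathcal E(\pi)=\sup_{\pi'}V(\pi',\pi)-V(\pi,\pi),$$
where $\pi'$ ranges over shock-aware policies. A Nash equilibrium is a policy with $\mathcal E(\pi)=0$. If $\pi$ is population-aware, dynamic programming on $(x,\rho)$ shows that a population-aware $\pi'$ attains the supremum.

### 2.2 Existence of a Population-Aware Expert

We ask two questions.

- **(Q1)** *How small can the exploitability of a population-aware policy be?*
- **(Q2)** *If the expert reacts to the shocks themselves, what can population-aware imitation recover?*

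For (Q2) we use the Behavioral Cloning (BC) and Adversarial (ADV) proxies of Lambrecht and Laurière (2026). For an expert $\pi^E$ and a learner $\pi$ facing the same shocks, they are
$$\delta^{BC}=\max_n\mathbb E\,\mathbb E_{X\sim\rho^E_n}\|\pi_n(\cdot|X,\rho^E_n)-\pi^E_n(\cdot|X)\|_1,\qquad \delta^{ADV}=\max_n\mathbb E\|\mu^E_n-\mu^\pi_n\|_1 .$$

The following assumption holds throughout.

**Assumption 2.1.** Each $r_n$ is continuous in $\rho$, and $|r_n|\le r_{\max}$. Each $P_n$ is measurable in $e$ and, for every $e$, Lipschitz in $\rho$.

**Definition 2.2.** The **atom size** of a game is
$$\alpha=\sup_{n\le H-2}\ \sup_{\mu,\rho'}\ \nu^0\{e:\Phi_n(\mu,e)=\rho'\}.$$

Without common noise, $\alpha=1$. If the next population always has an atomless law, then $\alpha=0$. This can happen with a scalar shock, however many states there are.

**Definition 2.3.** A policy with a **public $K$-sided die** has the form $\pi_n(\cdot|x,\rho_n,k_n)$. The rolls $k_1,k_2,\dots$ are uniform on $\{1,\dots,K\}$, independent of each other and of the shocks, and seen by everyone, including a deviating agent.

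A die can be written into the population. Give each agent an extra bit, initially $0$, which affects neither rewards nor motion. Redraw it at time $n\ge1$ to equal $1$ with probability $k_n/K$. Call the resulting game $\mathcal M^{(K)}$. It has $2|\mathcal X|$ states and atom size at most $1/K$, and its population is $\rho_n\otimes\mathrm{Bernoulli}(k_n/K)$.

Averaging over the agent's own bit turns a population-aware policy of $\mathcal M^{(K)}$ into a die policy of $\mathcal M$ with the same exploitability. Every die policy arises in this way.

## 3. Existence and Imitation Results

We begin with (Q1).

**Theorem 3.1 (Non-existence).** For every $K\ge1$ there is a game with eight states, two actions, $H=4$, finite noise, a $C^\infty$ kernel, affine rewards, $r_{\max}=8$ and $\alpha\le1/K$, in which every population-aware policy satisfies
$$\mathcal E(\pi)\ge\frac1{256K}.$$
The game has a shock-aware Nash equilibrium, and its Lipschitz constants are bounded independently of $K$.

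For $K=1$, four states and a fair coin suffice. In that case the bound also holds for policies that depend on the agent's whole past and on all past state-action distributions.

**Theorem 3.2 (Existence up to the atom size).** For every game and every $\eta>0$, there is a population-aware policy with finitely many values such that, from every initial distribution,
$$\mathcal E(\pi)\le 2r_{\max}H^2|\mathcal X||\mathcal A|\,\alpha+\eta .$$
For a given $\rho_0$, there is also a Lipschitz policy that satisfies this bound with $4$ in place of $2$.

In particular, if $\alpha=0$, approximate population-aware equilibria exist at every accuracy.

**Corollary 3.3 (Public randomness).** For every game, $K\ge1$ and $\eta>0$, some policy with a public $K$-sided die satisfies
$$\mathcal E(\pi)\le 4r_{\max}H^2|\mathcal X||\mathcal A|/K+\eta .$$
For every $K$ there is a four-state game in which all such policies have $\mathcal E(\pi)\ge1/(256K)$.

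The smoothness in Theorem 3.1 cannot be improved to analyticity.

**Theorem 3.4 (Analytic dynamics).** Suppose that $\nu^0$ has countable support and that each $P_n(y|x,a,\cdot,e)$ is real-analytic on a neighborhood of $\Delta_{\mathcal X}$.

1. For every $\eta>0$ there is a Lipschitz population-aware policy with $\mathcal E(\pi)\le\eta$.
2. Suppose also that the support is finite and that $P$ does not depend on $\rho$. Then, for any population-aware policies $\pi^0,\dots,\pi^k$,
$$\inf_\pi\ \mathbb E\sum_n\Big\|\rho^\pi_n-\frac1{k+1}\sum_{i=0}^k\rho^{\pi^i}_n\Big\|_1=0,$$
where the infimum is over Lipschitz population-aware policies.

The quantity in part 2 is the loss that Lambrecht and Laurière (2026) minimize to turn the output of fictitious play into one policy. The hypothesis covers the dynamics of their Beach Bar and Night Clubs environments.

We now turn to (Q2).

**Theorem 3.5 (Cloning a shock-aware expert).** There is a four-state game with population-independent dynamics, affine rewards, fair-coin noise and a shock-aware Nash equilibrium $\pi^E$, with the following properties for every $L\ge4$.

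1. Every $L$-Lipschitz population-aware policy has $\mathcal E(\pi)\ge1/(32L)$.
2. Some $L$-Lipschitz population-aware policy has $\mathcal E(\pi)\le1/L$ and $\delta^{ADV}\le2/L$.
3. Every population-aware policy has $\delta^{BC}\ge1/2$. The exact clone, which uses the expert's conditional action law given $(n,x,\rho)$, has exploitability $1/2$.

The construction also shows that master policies can fail without common noise.

**Corollary 3.6.** There is a smooth four-state game without common noise, and two initial distributions, such that every population-aware policy has exploitability at least $1/256$ from one of the two.

**Remark 3.7.** Lambrecht and Laurière restrict both the population and the deviating agent to a compact class of Lipschitz policies. We do not restrict deviations. Theorem 3.1 does not exclude a fixed point of the restricted problem. It shows that such a point need not be an approximate equilibrium of the game itself. Our results concern their hypothesis, and leave their inequalities untouched.

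**Results Interpretation and Analysis:** The current population determines the game that remains to be played. It does not determine which equilibrium of that game earlier agents were counting on. Different histories can lead to the same population and require different continuations.

There are two ways around this conflict. If the next population is spread over many values, a jump in the continuation affects only a small part of its law. This is Theorem 3.2. If the dynamics are analytic, histories that can be separated at all can be separated by an arbitrarily small perturbation. This is Theorem 3.4. The game of Theorem 3.1 closes both routes.

For imitation, the second route has a cost. The perturbation is absent from the expert's demonstrations, so the learner has to introduce it. In Theorem 3.5, matching distributions allows this and matching actions does not.

## 4. The Sender–Receiver Environment

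**Model:** A state consists of a permanent group, sender $S$ or receiver $R$, and a sign $y\in\{-1,1\}$. Actions and shocks also lie in $\{-1,1\}$, and shocks are uniform. Initially each group has mass $1/2$ and every sign is $1$. Define
$$m_S(\rho)=2\sum_y y\,\rho(S,y),\qquad m_R(\rho)=2\sum_y y\,\rho(R,y).$$
Along the flow, these are the mean signs of the two groups.

Fix $K\ge1$ and put $\kappa=1/(4K)$. Let $G$ be an odd smooth function with $0\le G(p)\le p$ for $p\ge0$ and $G(p)=p$ for $p\ge3/4$. The game $\mathcal M_G$ is given by the table below, where $e=\varepsilon^0_2$ and all unlisted rewards are zero.

| Time | Sender with sign $y$ | Receiver with sign $y$ |
|---|---|---|
| 0 | Sign becomes the action | Keeps the sign |
| 1 | Reward $y(m_R-\kappa m_S)$; new sign has mean $\frac e2\big(y-m_S+G(m_S)\big)$ | Sign is reset to $1$ |
| 2 | Keeps the sign | Sign becomes the action |
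| 3 | Reward $-2y\,m_R$ | Reward $y(m_R+4m_S)$ |

The kernel is well defined because $|p-G(p)|\le3/4$. Rewards are bounded by $8$ because $|m_S|+|m_R|\le2$. We use two choices of $G$:

- a **flat** $G$, which vanishes on $[-1/2,1/2]$;
- the **identity**, for which the kernel does not depend on the population.

**Exploitability:** Consider a policy with a public $K$-sided die. Let $p$ be the senders' mean action at time $0$. At time $1$ we have $m_S=p$ and $m_R=1$. At times $2$ and $3$ we have $m_S=eG(p)/2$.

Let $v_{e,k}$ be the receivers' mean action at time $2$ when the shock is $e$ and the roll is $k$. Put
$$w_{e,k}=e\,v_{e,k},\qquad \bar w=\frac1{2K}\sum_{e,k}w_{e,k}.$$
A sender who chooses $a$ expects
$$a(1-\kappa p)-\mathbb E\big[e\,(a-p+G(p))\,v_{e,k}\big]=a(1-\kappa p-\bar w)+(p-G(p))\,\bar w .$$
A receiver who chooses $b$ obtains $b\,(v_{e,k}+2eG(p))$.

If action $a$ pays $ad$ and the mean action is $m$, the average regret is $\Gamma(m,d)=|d|-md$. Since $\Gamma(-m,-d)=\Gamma(m,d)$, we obtain
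$$\mathcal E=\frac12\,\Gamma(p,\,1-\kappa p-\bar w)+\frac1{4K}\sum_{e,k}\Gamma\big(w_{e,k},\,w_{e,k}+2G(p)\big).\tag{1}$$

**Expert Policy:** The formula also applies when receivers see $e$ directly. The choice $p=0$, $v_{e,k}=e$ makes every term vanish, so it is a shock-aware equilibrium. We call it $\pi^E$ and set all its irrelevant actions to $1$.

**Population-aware Policies:** Lemma A.3 shows that a near-equilibrium must have $p$ close to $0$ and $\bar w$ close to $1$. But when $G(p)=0$, both shocks produce the same population. Receivers then cannot react to $e$, and
$$G(p)=0\ \Longrightarrow\ v_{1,k}=v_{-1,k}\text{ for all }k\ \Longrightarrow\ \bar w=0.\tag{2}$$

**Variants:**

- *Monotone rewards.* Replace $m_R$ by $1$ in $r_1$. Instead of paying $r_3$, draw a new sign with mean $r_3/8$ and pay $8y$ at time $4$. Equation (1) is unchanged, and all rewards are now Lasry–Lions monotone. Monotone rewards alone therefore do not give existence.
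- *Long horizons.* For $K=1$, resetting all signs after time $3$ repeats the game. The bound for population-aware policies becomes $\lfloor H/4\rfloor/256$.
- *Exact equilibria.* The term $\eta$ in Theorem 3.2 is needed even when $\alpha=0$. Take $G$ to be the identity, and write a die uniform on $[0,1]$ into the population. Pay senders $y/2$ at time $1$ and receivers $y\,m_S$ at time $3$. An equilibrium would have $\bar w=\operatorname{sign}p$, with $\bar w=0$ at $p=0$. The coefficient of a sender's action is $1/2-\bar w$. So $p>0$ forces $p=-1$, and $p\le0$ forces $p=1$.

## 5. Conclusion

The current population is always enough information for a best response, but not for an equilibrium. The worst-case loss is of order $\alpha$. For games of fixed size, on the order of $\log(1/\eta)$ public random bits per step are necessary and sufficient to guarantee exploitability $\eta$.

Three questions remain open. The dependence of Theorem 3.2 on $H$, $|\mathcal X|$ and $|\mathcal A|$ is not shown to be optimal. We have not extended Theorem 3.4 to noise that mixes large atoms with a diffuse part. Finally, the existence proofs do not give efficient algorithms.

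## Impact Statement

This work is theoretical. It shows that a persistent exploitability gap in a population-aware model can come from the policy class itself, in which case more data or training will not remove it.

## Appendix A. Useful Lemmas and Proofs

### A.1 Useful Lemmas

Let $D=|\mathcal X||\mathcal A|-1$ be the dimension of $\Delta_{\mathcal X\times\mathcal A}$. Let $\Lambda_{n,\mu}$ be the law of $\Phi_n(\mu,\varepsilon^0_{n+1})$. All balls are taken within $\Delta_{\mathcal X}$.

The first lemma builds one partition whose boundary has small mass under all these laws at once.

**Lemma A.1.** Fix $n\le H-2$ and $\eta,h_0>0$. There are a finite Borel partition of $\Delta_{\mathcal X}$ into cells of diameter at most $h_0$, a number $\delta>0$, and a closed set $N$ not containing $\rho_0$, such that:

1. if $\rho\notin N$, the ball of radius $\delta$ around $\rho$ lies in a single cell;
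2. $\Lambda_{n,\mu}(N)\le D\alpha+\eta$ for every $\mu\in\Delta_{\mathcal X\times\mathcal A}$.

*Proof.* We drop the index $n$ and put $\eta'=\eta/(D+1)$. Suppose that $\mu_j\to\mu$, that $B$ is closed, and that the Borel sets $B_j$ lie within distance $o(1)$ of $B$. If $\Phi(\mu_j,e)\in B_j$ infinitely often, then $\Phi(\mu,e)\in B$. Fatou's lemma therefore gives
$$\limsup_j\Lambda_{\mu_j}(B_j)\le\Lambda_\mu(B).\tag{3}$$

*Step 1: small balls have small mass.* There is $h\in(0,h_0/4]$ such that every closed ball of radius $2h$ has mass at most $\alpha+\eta'$ under every $\Lambda_\mu$. Otherwise there would be balls with radii tending to $0$ and masses above $\alpha+\eta'$. Along a subsequence, their centers and the corresponding $\mu_j$ converge. Then (3) gives an atom of mass at least $\alpha+\eta'$, a contradiction.

*Step 2: few spheres have positive mass.* Choose centers $c_1,\dots,c_M$ whose open balls of radius $h$ cover $\Delta_{\mathcal X}$. For radii $t\in[h,2h]^M$, let
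$$S_i=\{\rho:\|\rho-c_i\|_1=t_i\}.$$
We claim that, for Lebesgue-almost every $t$, each $\Lambda_\mu$ gives positive mass to at most $D$ of these spheres.

Fix a set $I$ of $D+1$ indices. Let $Z$ be the set of pairs $((t_i)_{i\in I},(e_i)_{i\in I})$ such that
$$\min_\mu\ \sum_{i\in I}\Big|\,\|\Phi(\mu,e_i)-c_i\|_1-t_i\Big|=0 .$$
This set is measurable, because the minimum equals an infimum over a countable dense set of $\mu$.

For fixed shocks, the section of $Z$ is contained in the image of the map
$$\mu\mapsto\big(\|\Phi(\mu,e_i)-c_i\|_1\big)_{i\in I}.$$
This is a Lipschitz map from a $D$-dimensional simplex into $\mathbb R^{D+1}$, so its image is Lebesgue-null. By Fubini's theorem, for almost every $t$ the section $Z_t$ is null for $(\nu^0)^{\otimes I}$.

Suppose that some $\mu$ had $\Lambda_\mu(S_i)>0$ for all $i\in I$. Then $Z_t$ would contain $\prod_{i\in I}\{e:\Phi(\mu,e)\in S_i\}$, which has positive measure. This is impossible for such $t$. There are finitely many sets $I$, so the claim follows.

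*Step 3: the partition.* Fix radii as in the claim, with $\rho_0$ on no sphere. Assign each point to the first $i$ with $\|\rho-c_i\|_1<t_i$. The resulting cells have diameter at most $4h$.

By Steps 1 and 2, the set $B=\bigcup_iS_i$ satisfies $\Lambda_\mu(B)\le D(\alpha+\eta')$ for every $\mu$. Let $N$ be its closed $\delta$-neighborhood. For small $\delta$ we have $\rho_0\notin N$. By (3) and compactness, we also have $\sup_\mu\Lambda_\mu(N)\le D(\alpha+\eta')+\eta'=D\alpha+\eta$ for small $\delta$.

Finally, if $\rho\notin N$, its $\delta$-ball is connected and meets no sphere. It therefore lies in one cell. ∎

**Lemma A.2.** Take the partition of Lemma A.1. Let $U:\mathcal X\times\Delta_{\mathcal X}\to[-u,u]$ be constant in $\rho$ on each cell. For $\mu$ with marginal $\rho$, define $Q(\mu)\in\mathbb R^{\mathcal X\times\mathcal A}$ by
$$Q(\mu)(x,a)=r_n(x,a,\rho)+\int\sum_yP_n(y|x,a,\rho,e)\,U\big(y,\Phi_n(\mu,e)\big)\,\nu^0(de).$$
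Then there is a continuous map $\widetilde Q$ such that, for every $\mu$,
$$\|\widetilde Q(\mu)\|_\infty\le r_{\max}+u,\qquad\|\widetilde Q(\mu)-Q(\mu)\|_\infty\le2u(D\alpha+\eta)+\eta .$$

*Proof.* Let $\mu'\to\mu$. The integrand is bounded by $u$, and it converges for every $e$ with $\Phi_n(\mu,e)\notin N$. Hence
$$\limsup_{\mu'\to\mu}\|Q(\mu')-Q(\mu)\|_\infty\le2u\,\Lambda_{n,\mu}(N)\le2u(D\alpha+\eta).$$
Each $\mu$ thus has an open neighborhood on which $Q$ stays within $2u(D\alpha+\eta)+\eta$ of $Q(\mu)$. Choose a finite subcover, with centers $\mu_j$, and a subordinate continuous partition of unity $(\psi_j)$. Then $\widetilde Q=\sum_j\psi_jQ(\mu_j)$ has both properties. ∎

The last lemma locates the near-equilibria of the environment in Section 4.

**Lemma A.3.** Let $p$ and all $w_{e,k}$ lie in $[-1,1]$, and let $\mathcal E$ be given by (1). If $\mathcal E<\kappa/8$, then
$$\kappa|p|+(1-\bar w)\le32\,\mathcal E .$$

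*Proof.* Put $d=1-\kappa p-\bar w$ and $\Gamma_S=\Gamma(p,d)$. Let $\Gamma_R$ be the average of the $2K$ receiver terms. Then $\mathcal E=(\Gamma_S+\Gamma_R)/2$, and all terms are nonnegative.

If $p\le0$, then $d=\kappa|p|+1-\bar w\ge0$ and $\Gamma_S=d(1-p)\ge d$. The claim follows.

Now let $p>0$, so that $G(p)\ge0$. We first show that every $w_{e,k}$ is at least $1/8$. Suppose that one of them, $w$, is smaller. Then $1-\bar w>\frac{7}{16K}=\frac74\kappa$, and there are two cases.

- If $p\le3/4$, then $d>\kappa$ and $\Gamma_S=d(1-p)>\kappa/4$. So $\mathcal E>\kappa/8$.
- If $p>3/4$, then $w+2G(p)>1/2$. The corresponding receiver term is $(w+2G(p))(1-w)>7/16$. So $\mathcal E>\frac7{16}\kappa$.

Both cases contradict the hypothesis.

Each receiver term is therefore at least $(1-w_{e,k})/8$, which gives $1-\bar w\le8\Gamma_R$. If $d<0$, then $\Gamma_S=|d|(1+p)\ge|d|$. Whatever the sign of $d$, it follows that
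$$\kappa p=1-\bar w-d\le1-\bar w+\Gamma_S .$$
Hence $\kappa p+(1-\bar w)\le16\Gamma_R+\Gamma_S\le32\,\mathcal E$. ∎

### A.2 Proofs of the Theorems

**Proof of Theorem 3.1.** Fix a flat $G$, the same for all $K$, and consider $\mathcal M_G^{(K)}$. Its population-aware policies correspond to the die policies of $\mathcal M_G$, so (1) and (2) apply.

Suppose that $\mathcal E<\kappa/64=1/(256K)$. Lemma A.3 gives $|p|<1/2$ and $1-\bar w<\kappa/2$. The first inequality implies $G(p)=0$. By (2), $\bar w=0$, which contradicts the second.

For $K=1$ the extra bit is unnecessary. Now let agents remember their own past and all past state-action distributions. Up to time $1$, this information does not depend on the shocks. A receiver's own state at time $2$ does not depend on them either. So $v$ depends on $e$ only through $\rho_2$, and (1) and (2) still hold.

The shock-aware equilibrium is the policy $\pi^E$ of Section 4. ∎

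**Proof of Theorem 3.2.** Fix $\eta>0$. We construct, backward in time, strategies $\pi_n$ and functions $U_n$ that are constant on the cells of a finite partition, with $|U_n|\le r_{\max}(H-n)$. Start from $U_H=0$.

Given $U_{n+1}$, let $Q_n$ and $\widetilde Q_n$ be the maps of Lemma A.2, with $u=r_{\max}(H-1-n)$. For $n=H-1$, both are simply the reward. By uniform continuity, choose $h_0$ such that
$$\|\widetilde Q_n(\rho\otimes\sigma)-\widetilde Q_n(\rho'\otimes\sigma)\|_\infty\le\eta\quad\text{for all }\sigma\in\Sigma\text{ and }\|\rho-\rho'\|_1\le h_0 .$$
Apply Lemma A.1 with this $h_0$ at step $\max(n-1,0)$. We obtain cells $C_i$, a number $\delta_n$ and a set $N_n$.

Pick a point $\rho^i$ in each nonempty cell. Kakutani's theorem gives $\sigma^i\in\Sigma$ such that, for every $x$, the law $\sigma^i(\cdot|x)$ is supported on the maximizers of $q^i(x,\cdot)$, where $q^i=\widetilde Q_n(\rho^i\otimes\sigma^i)$. For $\rho\in C_i$, set
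$$\pi_n(\rho)=\sigma^i,\qquad U_n(x,\rho)=\max_aq^i(x,a)=\sum_a\sigma^i(a|x)\,q^i(x,a).$$
This completes the inductive step. For every $\rho\in C_i$,
$$\|Q_n(\rho\otimes\pi_n(\rho))-q^i\|_\infty\le\omega_n:=2r_{\max}(H-1-n)(D\alpha+\eta)+2\eta .\tag{4}$$

Let the population use $\pi$. Write $V^\pi_n(x,\rho)$ for the value of following $\pi$ from time $n$, and $V^*_n(x,\rho)$ for the value of a best response. Let $V_n$ denote either one.

The action values in the Bellman equation for $V_n$ differ from $Q_n(\rho\otimes\pi_n(\rho))$ by at most $\|V_{n+1}-U_{n+1}\|_\infty$. By (4) and the two expressions for $U_n$,
$$\|V_n-U_n\|_\infty\le\|V_{n+1}-U_{n+1}\|_\infty+\omega_n .$$
From every initial distribution, therefore,
$$\mathcal E(\pi)\le\|V_0^*-V_0^\pi\|_\infty\le2\sum_n\omega_n=2r_{\max}H(H-1)(D\alpha+\eta)+4H\eta .$$
Since $\eta$ is arbitrary, this proves the first statement.

For the Lipschitz version, put $\chi_i(\rho)=(\delta_n-\operatorname{dist}(\rho,C_i))_+$ and
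$$\pi'_n(\rho)=\frac{\sum_i\chi_i(\rho)\,\sigma^i}{\sum_i\chi_i(\rho)} .$$
The denominator is at least $\delta_n$, so $\pi'_n$ is Lipschitz. By Lemma A.1(1), it agrees with $\pi_n$ outside $N_n$.

Define the two value functions for $\pi'$. For either one, let $\epsilon_n$ be the supremum of $|V_n-U_n|$ over $\rho\notin N_n$. The next population lies in $N_{n+1}$ with probability at most $D\alpha+\eta$. There, the error is at most $2r_{\max}(H-1-n)$. Hence $\epsilon_n\le\epsilon_{n+1}+2\omega_n$. Since $\rho_0\notin N_0$, we get $\mathcal E(\pi')\le4\sum_n\omega_n$. ∎

**Proof of Corollary 3.3.** Apply Theorem 3.2 to $\mathcal M^{(K)}$. The lower bound was proved for die policies of $\mathcal M_G$ in the proof of Theorem 3.1. ∎

**Proof of Theorem 3.4.** First suppose that the noise has finite support. A shock-aware policy assigns a strategy $\sigma_h$ to each history $h$ of shocks. It generates the populations $\rho_\emptyset=\rho_0$ and $\rho_{he}=\Phi_n(\rho_h\otimes\sigma_h,e)$.

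*Step 1: merge the histories that cannot be separated.* We define classes of histories by induction on their length $n$. Let $\Theta_n$ be the set of strategy assignments for times before $n$ that are constant on the classes already defined. It is a finite product of simplices. Declare two histories $h,h'$ of length $n$ equivalent if $\rho_h=\rho_{h'}$ at every point of $\Theta_n$.

Equivalent histories have the same population and receive the same strategy. So $h\sim h'$ implies $he\sim h'e$. Each class $c$ thus has well-defined successors $ce$, and a population $\rho_c(\theta)$ that is continuous on $\Theta=\Theta_H$.

*Step 2: solve the merged game.* For $\theta\in\Theta$ and a class $c$ of length $n$, define
$$Q^\theta_c(x,a)=r_n(x,a,\rho_c)+\sum_{e,y}\nu^0(e)\,P_n(y|x,a,\rho_c,e)\max_bQ^\theta_{ce}(y,b),$$
where the sum is omitted for $n=H-1$. These are the optimal action values of a shock-aware deviator. They are continuous in $\theta$, and so is $\mathcal E(\theta)$.

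Kakutani's theorem gives $\theta^*$ in which each $\sigma_c(\cdot|x)$ is supported on the maximizers of $Q^{\theta^*}_c(x,\cdot)$. Backward induction gives $\mathcal E(\theta^*)=0$.

*Step 3: separate the remaining histories.* Let $c\ne c'$ be classes of the same length. The map $\rho_c-\rho_{c'}$ is real-analytic on the relative interior of $\Theta$, which is connected. By continuity and the definition of the classes, it is not identically zero there. Its zero set is therefore null.

There are finitely many pairs of classes. So the set $\Theta'$ of parameters that separate all of them is dense in $\Theta$. For $\theta\in\Theta'$, the rule $\pi_n(\rho_c(\theta))=\sigma_c$ is well defined on finitely many points. Extend it to $\Delta_{\mathcal X}$ by a Lipschitz partition of unity. The resulting population-aware policy has the same flow and exploitability as $\theta$. Taking $\theta$ near $\theta^*$ proves part 1 for finite noise.

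*Step 4: countable noise.* Condition $\nu^0$ on a finite set of mass at least $1-\gamma$. The original and conditioned shock sequences can be coupled to agree with probability at least $1-H\gamma$. For population-aware policies, each value $V(\pi',\pi)$ then changes by at most $2r_{\max}H^2\gamma$. Choosing $\gamma$ small proves part 1.

*Step 5: averaged flows.* Every population-aware policy defines a point of $\Theta$. Indeed, suppose that its strategies before time $n$ are constant on classes. Then equivalent histories of length $n$ have the same population, and hence the same strategy.

The averaged state-action flow $\bar\mu_h$ of $\pi^0,\dots,\pi^k$ is therefore constant on classes. When $P$ does not depend on $\rho$, the map $\Phi_n(\cdot,e)$ is linear, so $\bar\rho_{he}=\Phi_n(\bar\mu_h,e)$. This flow is generated by the point of $\Theta$ with
$$\sigma_c(a|x)=\bar\mu_c(x,a)/\bar\rho_c(x),$$
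defined arbitrarily where the denominator vanishes. Approximating that point by points of $\Theta'$ proves part 2. ∎

**Proof of Theorem 3.5.** Use $\mathcal M_G$ with $G$ the identity and $K=1$, so that $\kappa=1/4$.

1. The two possible populations at time $2$ are at distance $|p|/2$. An $L$-Lipschitz policy therefore has $\bar w=(v_1-v_{-1})/2\le L|p|/4$. If $\mathcal E\ge1/32$, there is nothing to prove. Otherwise Lemma A.3 gives
$$1\le(1-\bar w)+L|p|/4\le32L\,\mathcal E .$$

2. Let $p=4/L$. Let the receivers' mean action be $Lm_S(\rho)/2$, clipped to $[-1,1]$, and set all irrelevant actions to $1$. Since $m_S$ is $2$-Lipschitz, the policy is $L$-Lipschitz. It gives $v_e=e$, so (1) yields $\mathcal E=p(1+p)/8\le1/L$. Its state-action distribution is at distance $p/2$ from the expert's at times $0$ and $1$, and at distance $p/4$ afterwards. Hence $\delta^{ADV}=2/L$.

3. Under the expert, $\rho_2$ does not depend on $e$, while receivers play $e$. Let $v$ be the learner's mean action at this population. Its cloning error at time $2$ is at least $\frac12\mathbb E|v-e|=\frac12$. The exact clone has $p=v=0$, and (1) gives $\mathcal E=\frac12\Gamma(0,1)=\frac12$. ∎

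**Proof of Corollary 3.6.** Use $\mathcal M_G$ with a flat $G$ and $\kappa=1/4$, and fix $e=1$. For $t\in\{-1,1\}$, start the receivers with sign $t$. Let $p_t$ and $v_t$ be the resulting mean actions.

The coefficient of a sender's action is $t-\kappa p_t-v_t$, and that of a receiver's action is $v_t+2G(p_t)$. Since $G$ is odd, the exploitability is given by (1) with $K=1$, $p=tp_t$, and both values of $w$ equal to $tv_t$.

Suppose that it is below $1/256$ for both values of $t$. Lemma A.3 gives $|p_t|<1/2$ and $tv_t>7/8$. Then $G(p_t)=0$. The receivers' signs are reset at time $1$, so both initial distributions lead to the same $\rho_2$. Hence $v_1=v_{-1}$, which contradicts $v_1>7/8$ and $v_{-1}<-7/8$. ∎
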